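# ON AGGREGATE DIMENSION REDUCTION FOR PREDICTORS ON A MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Localized dimension reduction is feasible for many predictors mainly when their intrinsic dimension is low. However, if the predictor has a density on an $m$-dimensional manifold of codimension at least two, then a nontrivial regression has no central subspace. We show that reductions of dimension $d<m$ can nevertheless be identified from local information. On almost every polynomial deformation, of sufficiently high degree, of any smooth manifold, an irredundant reduction of dimension below $m$ is the smallest such reduction, whatever the link. On every connected analytic manifold not contained in a hyperplane, uniqueness holds for almost every index space and a generic differentiable link. The bound $d<m$ cannot be relaxed in general. We recover the reduction by aggregating local sliced inverse regressions in an exterior power of the predictor space. For fixed ambient dimension, a compact manifold, a density bounded above and below, and links with $s\ge2$ continuous derivatives, where $s>d/2$, this gives a root-$n$ consistent estimator. It uses only eigendecompositions and linear least squares, and it tolerates small independent noise in the predictor.

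*Key words and phrases:* Central subspace, exterior algebra, identifiability, intrinsic dimension, sliced inverse regression.

## 1. Introduction

Consider the regression of a response $Y$ on a predictor $X\in\mathbb R^p$. A subspace $\mathcal S$ is a *dimension-reduction space* if $Y$ and $X$ are independent given the orthogonal projection $P_{\mathcal S}X$. When there is a smallest such space, it is called the *central subspace* (Li (1991); Cook (1998)). Its existence rests on conditions on the support of $X$, such as being open and convex (Cook (1998); Yin, Li and Cook (2008)).

Wang, Yin, Li and Tang (2020) proposed aggregate dimension reduction (ADR), which applies sliced inverse regression (SIR) within neighborhoods and takes the span of the local directions. Their aim was an exhaustive method for high-dimensional data that needs neither the linearity condition nor numerical optimization. Their finite aggregation principle assumes that the support of $X$ is open, and they left the asymptotic theory for later work.

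The aim and the assumption pull in opposite directions. With a sample of realistic size, neighborhoods in $\mathbb R^p$ are small only if the predictor is concentrated near a set of low dimension. On such a set the central subspace does not exist (Proposition 1). Moreover, a local method sees only the tangential part of each direction, so the span of the local directions is the wrong object. We therefore ask whether a linear reduction is identified at all in this setting, and how local estimates should be combined to find it.

Local regression is known to adapt to the intrinsic dimension (Bickel and Li (2007); Kpotufe (2011)). Mukherjee, Wu and Zhou (2010), Aswani, Bickel and Tomlin (2011), and Cheng and Wu (2013) estimate the tangential gradient on a manifold. Nilsson, Sha and Jordan (2007) and Wu, Liang and Mukherjee (2010) use local structure to construct predictive features. These works do not establish identification of an ambient index space. The root-$n$ results of Hristache et al. (2001), Xia (2007), and Dalalyan, Juditsky and Spokoiny (2008) need nonsingular $p$-dimensional local designs, and that of Yuan et al. (2023) needs a positive Lebesgue density. Wu and Maggioni (2026) study a different model, in which the index space varies with location. In econometrics, particular singular designs have been treated, including discrete regressors (Ichimura (1993)) and identification through the nonlinearity of a generated regressor (Escanciano, Jacho-Chávez and Lewbel (2016)). We know of no general result for several indices on an unknown manifold.

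In this paper we show that curvature supplies the missing information. The ambient gradient of the regression is constant along a level set of $P_{\mathcal S}X$, while the tangent space turns. The resulting constraints are linear in the Plücker coordinates of $\mathcal S$. This has two consequences. First, reductions of dimension below the intrinsic dimension are generically unique. Second, they can be computed from an eigenvalue problem, without a search over subspaces. The device of linearizing by a lift is familiar from, for example, Vidal, Ma and Sastry (2005).

Section 2 presents the aggregation principle, and Section 3 establishes when it applies. Sections 4 and 5 give the estimator and its convergence rate. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Principle of Exterior Aggregation

Let $\mathcal M\subseteq\mathbb R^p$ be an embedded $C^\infty$ submanifold of dimension $m$, where $2\le m\le p$. Let $P_x$ be the orthogonal projection onto its tangent space at $x$. In Sections 2 and 3, $X$ has an almost everywhere positive density with respect to the volume measure on $\mathcal M$. The case $m=p$ is that of an open support.

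We first record what cannot be expected. Part 1 below is a case of the probabilistic embedding theorem of Barański, Gutman and Śpiewak (2020).

**Proposition 1.** *Suppose $m<p$.*

1. *Almost every subspace of dimension $m+1$ is a dimension-reduction space. Hence, if $p\ge m+2$, the central subspace exists only when $Y$ and $X$ are independent.*
2. *Every point of $\mathcal M$ has a neighborhood $G$ such that a nonempty open set of $m$-dimensional subspaces are dimension-reduction spaces for the regression restricted to $X\in G$.*

A general uniqueness theorem can therefore concern only dimensions below $m$. Let $\mathcal S$ be a dimension-reduction space with orthonormal basis $B=(b_1,\dots,b_d)$, where $1\le d<m$. Let $\psi_1,\dots,\psi_H$ be Borel functions with values in $[0,1]$, such as the indicators of slices. Except in part 1 of Theorem 2, we assume that

$$E\{\psi_j(Y)\mid X\}=f_j(X),\qquad f_j(x)=g_j(B^Tx),\qquad g_j\in C^1(\mathbb R^d),\tag{2.1}$$

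and that no direction is superfluous:

$$\operatorname{span}\{\nabla f_j(x):x\in\mathcal M,\ j\le H\}=\mathcal S.\tag{2.2}$$

Under the conditions of Section 5, local SIR in a shrinking neighborhood of $x$ estimates

$$\eta_j(x)=P_x\nabla f_j(x).$$

These vectors need not belong to $\mathcal S$. Suppose, for example, that $d=1$ and that all tangent spaces are within a small angle $\epsilon$ of a fixed $m$-plane. The leading eigenvector of $E\sum_j\eta_j\eta_j^T$ is then within $O(\epsilon)$ of that plane, even if $b_1$ makes an angle of $45^\circ$ with it. Aggregation by outer products is thus inconsistent in general.

In this example, a nonzero $\eta_j(x)$ tells us that $b_1$ lies in the span of $\eta_j(x)$ and the normal space at $x$. These spaces should be intersected. To extend this idea to any $d$, we use exterior products.

Let $\Lambda^e$ be the $e$th exterior power of $\mathbb R^p$, with its usual inner product. It has dimension $\binom pe$, and $v_1\wedge\dots\wedge v_e=0$ exactly when $v_1,\dots,v_e$ are linearly dependent. For $\omega\in\Lambda^e$, let $\omega_x$ be its image under the linear map

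$$v_1\wedge\dots\wedge v_e\mapsto P_xv_1\wedge\dots\wedge P_xv_e .$$

Equivalently, $\omega_x$ is the restriction of the constant differential form $\omega$ to the tangent space. Write $\omega^{\mathcal S}=b_1\wedge\dots\wedge b_d$. Because $\eta_j(x)\in P_x\mathcal S$, this vector solves the *linear* equations $\omega_x\wedge\eta_j(x)=0$. We aggregate these equations through the quadratic forms

$$V_e(\omega)=E\sum_{j=1}^H\|\omega_X\wedge\eta_j(X)\|^2,\qquad D_e(\omega)=E\|\omega_X\|^2,\qquad\omega\in\Lambda^e,\tag{2.3}$$

which we identify with their symmetric matrices. Clearly $\ker D_e\subseteq\ker V_e$.

Call $x\in\mathcal M$ *regular* for $\mathcal S$ if $P_xB$ has rank $d$. Near such a point, the *section* $\mathcal M\cap(x+\mathcal S^\perp)$ is a manifold of dimension $m-d$. Call a regular point $x$ *spanning* if $y\mapsto v^Ty$ is constant on this section near $x$ only when $v\in\mathcal S$. We use two conditions, which are verified in Section 3.

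**(C1)** The spanning points are dense in $\mathcal M$.

**(C2)** If $0\le e\le d$ and $\omega\in\Lambda^e$ satisfies $\omega_x\wedge\eta_j(x)=0$ for all $x$ and $j$, then $(\omega\wedge b)_x=0$ for all $x\in\mathcal M$ and $b\in\mathcal S$.

**Theorem 1.** *Suppose (C1) and (C2) hold. Then $d$ is the smallest $e$ for which $\ker V_e\ne\ker D_e$. For every $\omega\in\ker V_d\setminus\ker D_d$,*

$$\mathcal S=\{v\in\mathbb R^p:D_{d+1}(v\wedge\omega)=0\}.\tag{2.4}$$

*Both statements remain true when the expectations in (2.3) are replaced by sums over a suitable finite set of points.*

When $m=p$, the matrix $D_d$ is the identity. If $E\sum_j\eta_j\eta_j^T$ has eigenpairs $(\lambda_i,v_i)$, then $V_d$ has eigenvectors $\bigwedge_{i\in I}v_i$ with eigenvalues $\sum_{i\notin I}\lambda_i$. Minimizing $V_d$ then selects the $d$ leading eigenvectors, as in ADR.

## 3. Identifying Effect of Curvature

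A *linear arc* is a nonempty open arc of a section $\{x\in\mathcal M:C^Tx=u\}$, where $C$ is a $p\times(m-1)$ matrix and $P_xC$ has rank $m-1$ along the arc. We call $\mathcal M$ *twisted* if no nonzero $\alpha\in\Lambda^m$ satisfies $\alpha_x=0$ along an entire linear arc. This property concerns only the support of $X$. Open subsets of $\mathbb R^p$ are trivially twisted.

On a twisted manifold, uniqueness requires no smoothness of the link. Let $O\subseteq\mathbb R^d$ be the image of the regular points under $B^T$, which is an open set. We call $\mathcal S$ *irredundant* if there is no $a\ne0$ such that

$$a^T\nabla_uE\{\psi(Y)\mid B^TX=u\}=0\quad\text{on }O$$

in the sense of distributions, for every bounded Borel $\psi$. This is the form that (2.2) takes without differentiability.

**Theorem 2.** *Suppose $\mathcal M$ is twisted and $\mathcal S$ is a dimension-reduction space with $1\le d<m$.*

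1. *If $\mathcal S$ is irredundant, then it is contained in every dimension-reduction space of dimension less than $m$.*
2. *If (2.1) and (2.2) hold, then $\mathcal S$ is irredundant, (C1) and (C2) hold, and $\ker V_d$ is the line spanned by $\omega^{\mathcal S}$.*

Thus $\mathcal S$ plays the role of the central subspace among reductions of dimension below $m$. Open subsets of twisted manifolds are twisted, so Proposition 1 shows that dimension $m$ cannot be included when $m<p$.

The next result shows that twisted manifolds are the rule. We formulate it through polynomial perturbations, following Sauer, Yorke and Casdagli (1991).

**Theorem 3.** *Let $\mathcal M_0\subseteq\mathbb R^p$ be any $m$-dimensional $C^\infty$ submanifold, and let $k=m\{pm+\binom pm\}+1$. Among polynomial maps $\Theta:\mathbb R^p\to\mathbb R^p$ of degree at most $k$, there is a Lebesgue null set outside which $\Theta(\mathcal M_0)$ is twisted whenever $\Theta$ embeds $\mathcal M_0$.*

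If $\mathcal M_0$ is the interior of a compact submanifold with boundary, then every $\Theta$ near the identity embeds it. The null set depends on neither the subspace nor the link. One arbitrarily small random deformation therefore makes Theorem 2 valid for all regressions simultaneously.

Manifolds with symmetries need not be twisted. For these we can keep the manifold fixed and exclude a null set of regressions instead.

**Theorem 4.** *Suppose $\mathcal M$ is connected, real analytic, and not contained in an affine hyperplane, and let $1\le d<m$. Then (C1) holds for almost every $d$-dimensional subspace $\mathcal S$. Fix such a subspace. Condition (C2) holds in each of the following cases:*

1. *The vectors $\nabla g_1(B^Tx),\dots,\nabla g_H(B^Tx)$ span $\mathbb R^d$ at some $x\in\mathcal M$. When $d=1$, this follows from (2.2).*
2. *We have $g_1=\lambda\circ(g^0+\theta)$, where $\lambda$ is $C^1$ with a nowhere zero derivative, $g^0$ is any given $C^1$ function, and $\theta$ is a polynomial of degree at most $2^p$ outside a null set determined by $\mathcal M$, $B$, and $g^0$.*

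*In either case, $\mathcal S$ is the only dimension-reduction space of dimension at most $d$.*

Case 2 covers $Y=(g^0+\theta)(B^TX)+\varepsilon$ with an independent normal error and $\psi_1(Y)=I(Y\le0)$. The first assertion is a local real-analytic counterpart of a classical fact: general hyperplane sections of an irreducible nondegenerate projective variety are nondegenerate (Harris (1992, Lecture 18)).

Both exceptional sets are needed. On $\{(z_1,z_1^2,z_2):z\in(0,1)^2\}$, each of the first two coordinate axes is a dimension-reduction space for $Y=X_1+\varepsilon$. On the unit sphere of $\mathbb R^4$, for any plane $\mathcal S$, both $\mathcal S$ and $\mathcal S^\perp$ are dimension-reduction spaces for $Y=\|P_{\mathcal S}X\|^2+\varepsilon$.

## 4. Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The algorithm takes as input $m$, a radius $r$, and a smoothness order $s$. The manifold, the density, the links, and $d$ are unknown.

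Put $T=\lceil\log n\rceil$ and $h=n^{-1/(2s)}$. Take disjoint subsamples $\mathcal R,\mathcal D_0,\mathcal D_1,\dots,\mathcal D_T$. The first two have size $\lfloor n/3\rfloor$, and $\mathcal D_t$ has size $n_t=\lfloor n/\{6(T-t+1)^2\}\rfloor$ for $t\ge1$.

1. For each $i\notin\mathcal R$, use the observations of $\mathcal R$ within distance $r$ of $X_i$ to compute the sample covariance matrix $\hat\Sigma_i$ of $X$, and the sample covariance $\hat\zeta_{ij}$ of $X$ and $\psi_j(Y)$. Let $\hat P_i$ be the projection onto the $m$ leading eigenvectors of $\hat\Sigma_i$. The local SIR vectors are
$$\hat\eta_{ij}=(\hat P_i\hat\Sigma_i\hat P_i)^+\hat\zeta_{ij},$$
where $+$ denotes the Moore–Penrose inverse.

2. Form $\hat V_e$ and $\hat D_e$ by substituting $\hat P_i$ and $\hat\eta_{ij}$ in (2.3) and averaging over $\mathcal D_0$. Let $\hat d$ be the first $e\in\{1,\dots,m-1\}$ for which the largest eigenvalue of $r^{1/2}\hat D_e-\hat V_e$ exceeds $r^{3/4}$. Let $\hat\omega$ be a corresponding unit eigenvector.

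3. Let $\hat{\mathcal S}_0$ be the span of the eigenvectors for the $\hat d$ smallest eigenvalues of the quadratic form $v\mapsto\hat D_{\hat d+1}(v\wedge\hat\omega)$.

4. For $t=1,\dots,T$, let $A$ be an orthonormal basis of $\hat{\mathcal S}_{t-1}$. Retain those $i\in\mathcal D_t$ with $\lambda_{\min}(A^T\hat P_iA)\ge r^{1/4}$, and set $\hat\gamma_{ij}=(A^T\hat P_iA)^{-1}A^T\hat\eta_{ij}$. Solve the linear least squares problem
$$\min_{\Delta,\phi_1,\dots,\phi_H}\ \sum_{i\text{ retained}}\ \sum_{j=1}^H\{\psi_j(Y_i)-\phi_j(A^TX_i)-X_i^T\Delta\hat\gamma_{ij}\}^2.\tag{4.1}$$
Here $\Delta$ is $p\times\hat d$ with $A^T\Delta=0$, and each $\phi_j$ is a polynomial of degree less than $s$ on each cube of a grid of side $h$. Set $\hat{\mathcal S}_t=\operatorname{span}(A+\hat\Delta)$.

Ties and undefined quantities are resolved by any fixed rule. Steps 1–3 are the sample version of Theorem 1 and need no starting value. Step 4 is a Gauss–Newton update in the spirit of Xia et al. (2002), carried out as a partially linear series regression (Donald and Newey (1994)).

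## 5. Tuning Parameters and Convergence Rate

We now allow the predictor to lie near the manifold. Let

$$X=Z+N,\qquad Z\in\mathcal M,\qquad N\text{ independent of }Z,\qquad\|N\|\le r^2.\tag{5.1}$$

The law of $N$ is otherwise arbitrary and may change with $n$; the case $N=0$ is included. Model (2.1) refers to the observed $X$. The expectations in (2.3) are taken with $Z$ in place of $X$.

**Theorem 5.** *Let $\mathcal M$ be the interior of a compact $C^\infty$ submanifold with possibly empty boundary, and let $Z$ have a density on $\mathcal M$ bounded above and away from zero. Suppose (2.1), (2.2), (C1), and (C2) hold, and that $g_j\in C^s(\mathbb R^d)$ for an integer $s\ge2$ with $s>d/2$. Then there are constants $r_0,C>0$ with the following property. For every sequence $r=r_n$ satisfying*

$$(\log n/n)^{1/(m+4)}\le r\le r_0,$$

*and every sequence of noise laws satisfying (5.1), we have $\hat d=d$ and $\|P_{\hat{\mathcal S}_0}-P_{\mathcal S}\|\le Cr^{1/2}$ with probability tending to one, and*

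$$\|P_{\hat{\mathcal S}_T}-P_{\mathcal S}\|=O_P(n^{-1/2}).$$

By Theorem 2, conditions (C1) and (C2) can be omitted when $\mathcal M$ is twisted. Theorem 4 supplies them for analytic manifolds, outside its exceptional sets. No linearity condition and no smoothness of the density are needed.

The admissible range of $r$ is wide, and its lower end involves $m$ rather than $p$. The neighborhoods need not shrink: the error of the local estimates affects the speed at which step 4 contracts, but not its final rate. Taking $r=r_0$ gives the root-$n$ rate uniformly over noise levels from zero to $r_0^2$.

## 6. Discussion

For a predictor on a manifold, the intrinsic dimension separates reductions that are generically identified from those that in general are not. Below it, local inverse regressions determine the reduction, provided they are aggregated as linear constraints on an exterior product.

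Our asymptotic result keeps $p$ fixed and treats $m$ and $s$ as known. Its constants, including $r_0$, depend on the smallest positive eigenvalues of the aggregated matrices, which can be small if the manifold is nearly flat or $p$ is large. Step 2 uses matrices of order $\binom pe$ for $e\le\hat d$, so it is suited to small $d$. We have not studied numerical performance. Nor does Theorem 5 describe the original ADR estimator with a bounded number of neighbors. Growing $p$ and a data-driven choice of $r$ remain open.

## Appendix

We use the following facts about semialgebraic sets (Bochnak, Coste and Roy (1998)). Each is a finite union of smooth submanifolds. Their images under semialgebraic maps are semialgebraic and have no larger dimension. If all fibers of such a map have dimension at most $l$, then the dimension of its domain exceeds that of its image by at most $l$.

### A.1. Proof of Proposition 1

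Fix $x\in\mathcal M$. Consider the pairs $(x',L)$, where $x'\in\mathcal M\setminus\{x\}$ and $L$ is an $(m+1)\times p$ matrix with $L(x'-x)=0$. They form a manifold of dimension $m+(m+1)(p-1)<(m+1)p$, so the matrices that occur form a null set.

By Fubini's theorem, for almost every $L$ the map $x\mapsto Lx$ is injective on a Borel set of probability one. Then $X$ is almost surely a measurable function of $LX$. If $m+1<p$, the row spaces of these matrices have intersection $\{0\}$. This proves part 1.

For part 2, all secant directions of a small neighborhood of $x$ are close to the tangent space at $x$. Projection onto any $m$-plane near that tangent space is therefore injective on the neighborhood. $\square$

### A.2. Proof of Theorem 1

The integrands in (2.3) are continuous in $x$. Hence each form vanishes at $\omega$ exactly when its integrand vanishes everywhere on $\mathcal M$. We use an elementary fact: if $\alpha\wedge w_i=0$ for linearly independent $w_1,\dots,w_d$, then $\alpha$ is divisible by $w_1\wedge\dots\wedge w_d$. This follows by expanding $\alpha$ in a basis that extends the $w_i$.

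Let $\omega\in\ker V_e$ with $e\le d$. By (C2), $\omega_x\wedge P_xb_i=0$ for all $i$. If $e<d$, then $\omega_x=0$ at every regular point, so $\omega\in\ker D_e$ by (C1). On the other hand, $\omega^{\mathcal S}\in\ker V_d\setminus\ker D_d$. This proves the first statement.

Now let $\omega\in\ker V_d\setminus\ker D_d$. The inclusion $\subseteq$ in (2.4) is (C2). On a nonempty open set of regular points, $\omega_x$ is a nonzero multiple of $\omega^{\mathcal S}_x$. If $D_{d+1}(v\wedge\omega)=0$, then $P_xv\in P_x\mathcal S$ on this set. Thus $v$ is orthogonal to the tangent spaces of the sections there. The set contains a spanning point, so $v\in\mathcal S$.

Finally, each of the finitely many kernels is an intersection, over $x$, of subspaces of a finite-dimensional space. Finitely many points give the same intersections. $\square$

### A.3. Proof of Theorem 2

We first note a consequence of twistedness.

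$(*)$ *If $\alpha\in\Lambda^e$ with $e\le m$, and $\alpha_y=0$ for all $y$ in a section near a regular point, then $\alpha=0$.*

Indeed, appending columns to $B$ shows that this part of the section contains a linear arc. If $\alpha\ne0$, there is a $\beta\in\Lambda^{m-e}$ with $\alpha\wedge\beta\ne0$. But $(\alpha\wedge\beta)_y=0$ along the arc, which is a contradiction.

*Part 1.* Let $\mathcal S'$ be a dimension-reduction space of dimension $e<m$, with basis $B'$, and put $\omega=\omega^{\mathcal S'}$. For bounded Borel $\psi$, there are bounded Borel functions $g$ and $g'$ such that

$$f(x):=E\{\psi(Y)\mid X=x\}=g(B^Tx)=g'(B'^Tx)\quad\text{almost everywhere on }\mathcal M.$$

The differential form $f\omega$ on $\mathcal M$ is closed in the sense of distributions. This is immediate when $g'$ is smooth. In general, approximate $g'$ boundedly by smooth functions, almost everywhere under the law of $B'^TX$, and use dominated convergence.

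Near a point regular for $\mathcal S$, take coordinates $(u,t)$ on a product of balls, with $u=B^Tx$. Let $u_0$ be the value of $u$ at that point. Let $R(u,t)$ be the linear map that pulls constant $(e+1)$-forms back to these coordinates. It is smooth in $(u,t)$. Closedness reads

$$\sum_{i=1}^d\partial_ig(u)\,R(u,t)(b_i\wedge\omega)=0 .$$

After pairing with a test function of $u$, the left side is continuous in $t$. The identity therefore holds for each fixed $t$, as a distribution in $u$.

By $(*)$, $\bigcap_t\ker R(u_0,t)=\{0\}$. Choose finitely many $t_l$ such that the stacked matrix $\{R(u_0,t_l)\}_l$ is injective. It has a smooth left inverse for $u$ near $u_0$. Applying this inverse gives $\sum_i\partial_ig\,(b_i\wedge\omega)=0$ near $u_0$, and hence on $O$.

If $\mathcal S\not\subseteq\mathcal S'$, then some $b_i\wedge\omega$ is nonzero. A suitable coordinate of the last identity gives $a^T\nabla g=0$ on $O$, with $a\neq0$ independent of $\psi$. This contradicts irredundancy.

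*Part 2.* Every nonempty open subset of $\mathcal M$ contains a linear arc. By the argument for $(*)$, $\omega^{\mathcal S}_x$ cannot vanish throughout such a set, so the regular points are dense. Together with (2.2) and continuity, this gives irredundancy.

If $v^Ty$ is constant on a section near a regular point, then $(v\wedge\omega^{\mathcal S})_y=0$ there. Since $d+1\le m$, $(*)$ gives $v\in\mathcal S$. This proves (C1).

Let $\omega\in\ker V_e$ with $e\le d$, and let $x$ be regular. The vector $\nabla f_j(y)=B\nabla g_j(B^Ty)$ is constant along the section through $x$. Thus $(*)$ applies to $\alpha=\omega\wedge\nabla f_j(x)$, and shows that it is zero. By continuity and (2.2), $\omega\wedge b=0$ for every $b\in\mathcal S$. This proves (C2). For $e=d$, it also shows that $\omega$ is a multiple of $\omega^{\mathcal S}$. $\square$

### A.4. Proof of Theorem 3

The proof is a jet transversality argument. It rests on the following elementary version of known bounds for jet schemes (Mustață (2002)). Write $\operatorname{ord}$ for the order of vanishing at $t=0$.

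**Lemma 1.** *Let $a$ be a nonzero polynomial of degree at most $l$ that is affine in each variable. Let $q\ge1$ and $K\ge lq$. Among vectors $w(t)$ of polynomials of degree at most $K$, those with $\operatorname{ord}a\{w(t)\}>lq$ form a set of codimension at least $q$.*

*Proof.* We use induction on $l$. If $a$ is constant, the set is empty. Otherwise, after relabeling, $a=w_1a_1+a_0$, where $a_0$ and $a_1$ do not involve $w_1$, and $a_1\neq0$ has degree at most $l-1$.

The part where $\operatorname{ord}a_1>(l-1)q$ has codimension at least $q$, by induction. On the remaining part, fix all components except $w_1$. Any two solutions satisfy $\operatorname{ord}\{(w_1-w_1')a_1\}>lq$, so $\operatorname{ord}(w_1-w_1')>q$. The first $q+1$ coefficients of $w_1$ are thus determined, and this part also has codimension at least $q$. $\square$

The theorem is trivial if $m=p$, so let $m<p$. Put $q=pm+\binom pm$, so that $k=mq+1$. Let $\mathcal J$ be the space of $k$-jets at $0$ of maps $\Phi:\mathbb R^m\to\mathbb R^p$.

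For a $p\times(m-1)$ matrix $C$ and a nonzero $\alpha\in\Lambda^m$, let $\mathcal B(C,\alpha)$ consist of the jets with the following properties:

- $D\Phi(0)$ has rank $m$, and $C^TD\Phi(0)$ has rank $m-1$.
- The function $\langle\alpha,\partial_1\Phi\wedge\dots\wedge\partial_m\Phi\rangle$ vanishes at $0$ to order greater than $mq$ along the curve $C^T\Phi=C^T\Phi(0)$.

The signed maximal minors of $C^TD\Phi$ give a nonzero vector field tangent to this curve. Differentiating along it shows that the conditions are jointly semialgebraic in the jet, $C$, and $\alpha$.

We claim that $\mathcal B(C,\alpha)$ has codimension at least $q$. After splitting into finitely many cases, we can fix linear coordinates $(u,t,y)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{p-m}$, with $u=C^Tx$, such that $\chi=(u,t)\circ\Phi$ is locally invertible. The image of $\Phi$ is then a graph $y=\Psi(u,t)$. The jet of $\Phi$ corresponds, by a semialgebraic bijection, to the pair of jets of $\chi$ and $\Psi$.

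Up to the nonzero factor $\det D\chi$, the function in question equals $a(D\Psi)$. Here $a$ is a linear combination of the minors of $D\Psi$, including the empty minor $1$. Its coefficients are, up to sign, the coordinates of $\alpha$. Distinct minors share no monomial, so $a\ne0$. It has degree at most $m$ and is affine in each entry.

On the curve, $u$ is fixed and $t$ is the parameter. The $t$-derivatives of the entries of $D\Psi$, of orders $0,\dots,mq$, are distinct coordinates of the $k$-jet of $\Psi$. Lemma 1 now proves the claim.

It follows that $\mathcal B=\bigcup_{C,\alpha}\mathcal B(C,\alpha)$ is semialgebraic, with codimension in $\mathcal J$ at least

$$q-p(m-1)-\binom pm=p>m.$$

Cover $\mathcal M_0$ by countably many charts whose coordinates $z$ are $m$ of the ambient coordinates. In each chart, send $(\Theta,z)$ to the $k$-jet at $z$ of $\Theta|_{\mathcal M_0}$. This map is a submersion, because polynomials in $z$ realize every jet. The preimage of $\mathcal B$ is therefore a finite union of submanifolds of codimension greater than $m$. Their dimension is less than that of the space of $\Theta$, so their projections onto that space are null.

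For $\Theta$ outside all these null sets, no jet of $\Theta|_{\mathcal M_0}$ belongs to $\mathcal B$. If $\Theta$ embeds $\mathcal M_0$, its image is twisted. $\square$

### A.5. Proof of Theorem 4

*Condition (C1).* Let $B$ range over all $p\times d$ matrices. The pairs $(B,x)$ with $x$ regular form an open set of full measure. Cover it by countably many analytic charts $(B,u,t)\mapsto\{B,x(B,u,t)\}$, each defined on a product of balls and satisfying $B^Tx(B,u,t)=u$. In one chart, let

$$W(B,u)=\{v:v^Tx(B,u,t)\text{ does not depend on }t\}\supseteq\operatorname{span}(B).$$

By analyticity, it makes no difference if $t$ is restricted to a smaller ball.

Let $w$ be the minimum of $\dim W$. Choose finitely many differences $x(B,u,t_l)-x(B,u,t_0)$ that have rank $p-w$ at some $(B,u)$. By analyticity, they have this rank on an open set of full measure. On that set, $W$ is their orthogonal complement and varies analytically. By Fubini's theorem, it suffices to prove $w=d$. We work on a product of balls within that set.

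Let $v(B,u)\in W(B,u)$ be analytic, and put $c(B,u)=v(B,u)^Tx(B,u,t)$. Then

$$v(B,B^Tx)^Tx=c(B,B^Tx)$$

on an open set of pairs $(B,x)$. Differentiate with respect to the column $b_i$ in a direction $a\in\mathbb R^p$, keeping $x$ fixed. With $J_i=\partial v/\partial b_i$, we obtain

$$(J_ia)^Tx-a^T\nabla_{b_i}c+(a^Tx)\,\ell_i(x)=0,\qquad\ell_i(x)=(\partial_{u_i}v)^Tx-\partial_{u_i}c.\tag{A.1}$$

Fix $(B,u)$, and consider the restrictions of affine functions to the section $\{x(B,u,t)\}_t$. By (A.1), multiplication by $\ell_i$ preserves this finite-dimensional space. The powers of $\ell_i$ are therefore linearly dependent, so $\ell_i$ takes finitely many values. Since the section is connected, $\ell_i$ is constant. Thus $\partial_{u_i}v\in W$ for every analytic choice of $v$, which implies that $W$ does not depend on $u$.

We may therefore take $v=v(B)$, passing through any prescribed vector of $W$. Now $\ell_i=-\partial_{u_i}c$, and $J_i$ is free of $u$. Since $d<m$, the section has a nonzero tangent vector $y$. Differentiating (A.1) along $y$ gives

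$$J_i^Ty=(\partial_{u_i}c)\,y.$$

For fixed $B$, the continuous function $\partial_{u_i}c$ thus takes values among the eigenvalues of a fixed matrix, and is constant. Hence $v^Tx$ is an affine function of $B^Tx$ on an open subset of $\mathcal M$, and, by analyticity, on all of $\mathcal M$. Because $\mathcal M$ lies in no hyperplane, $v\in\operatorname{span}(B)$. This proves $w=d$.

*Condition (C2).* In case 1, the gradients span $\mathbb R^d$ on an open subset of $\mathcal M$. The premise of (C2) gives $(\omega\wedge b)_x=0$ there, and analyticity extends this to $\mathcal M$.

In case 2, fix $e\le d$. A violation of (C2) gives a pair $(\omega,\theta)$ such that

$$\{\omega\wedge B\nabla(g^0+\theta)(B^Tx)\}_x=0\ \text{ for all }x,\qquad(\omega\wedge b_i)_x\not\equiv0\ \text{ for some }i.$$

The first requirement is a family of polynomial equations in $(\omega,\theta)$, and the second removes a linear subspace of $\Lambda^e$. These pairs therefore form a semialgebraic set.

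For fixed $\omega$, the admissible $\theta$ form an affine space or the empty set. The functions $x\mapsto(b_i^Tx)^{l-1}(\omega\wedge b_i)_x$, $l=1,\dots,2^p$, are linearly independent, because $b_i^Tx$ takes infinitely many values on every nonempty open set. Varying the coefficients of $u_i^l$ in $\theta$ shows that the affine space has codimension at least $2^p>\dim\Lambda^e$. The $\theta$ that occur thus form a null set.

*Uniqueness.* Let $\mathcal S'$ be a dimension-reduction space of dimension at most $d$. Let $e$ be the maximal rank of the differential of $P_{\mathcal S'}|_{\mathcal M}$. Choose an $e$-dimensional $\mathcal S''\subseteq\mathcal S'$ that has a regular point. By analyticity, its regular points are dense.

Near each such point, $P_{\mathcal S'}x$ is a function of $P_{\mathcal S''}x$, by the constant rank theorem. The same is then true of $f_j$, first almost everywhere and then everywhere by continuity. Hence $\omega^{\mathcal S''}\in\ker V_e$.

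By (C2), $P_x\mathcal S\subseteq P_x\mathcal S''$ at the points regular for both spaces. This forces $e=d$, $\mathcal S''=\mathcal S'$, and $P_x\mathcal S'=P_x\mathcal S$ on a dense open set. Every $v\in\mathcal S'$ is then orthogonal to the sections of $\mathcal S$ there, and (C1) gives $\mathcal S'=\mathcal S$. $\square$

### A.6. Proof of Theorem 5

Constants below do not depend on $n$, $r$, or the law of $N$. We decrease $r_0$ when needed. Write $X_i=Z_i+N_i$.

**Lemma 2.** *With probability tending to one, for all $i\notin\mathcal R$ and all $j$,*

$$\|\hat P_i-P_{Z_i}\|\le Cr,\qquad\|\hat\eta_{ij}-\hat P_i\nabla f_j(X_i)\|\le Cr.$$

*Proof.* Condition on $X_i=x$ and $Z_i=z$, and let $G$ be the ball of radius $r$ about $x$. If $X\in G$, then $\|Z-z\|\le2r$. Compactness and smoothness give $\|(I-P_z)(X-x)\|\le Cr^2$ on this event. Also,

$$P(X\in G)\ge P(\|Z-z\|\le r/2)\ge cr^m.$$

Within distance $2r$ of $z$, the map $P_z$ is injective on $\mathcal M$, with Jacobian at least $1/2$. Let $v$ be a unit tangent vector at $z$. Conditioning on $N$ gives

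$$P(X\in G,\ |v^TX-a|\le\epsilon r)\le C\epsilon r^m$$

for every $a$ and $\epsilon>0$. Taking $\epsilon$ to be a small constant yields $\operatorname{Var}(v^TX\mid X\in G)\ge cr^2$.

With probability at least $1-n^{-2}$, the ball contains $k\ge cnr^m\ge cr^{-4}\log n$ observations of $\mathcal R$. Given their indices, they are independent draws from the localized law. Apply Hoeffding's inequality to their first and second moments, noting that $(\log n/k)^{1/2}\le Cr^2$, and expand $f_j$ about $x$. With probability $1-O(n^{-2})$,

$$P_z\hat\Sigma_iP_z\succeq cr^2P_z,\qquad\hat\Sigma_i=P_z\hat\Sigma_iP_z+O(r^3),\qquad\hat\zeta_{ij}=\hat\Sigma_i\nabla f_j(x)+O(r^3).$$

The first two relations and the Davis–Kahan inequality give the bound for $\hat P_i$. They also give $\|(\hat P_i\hat\Sigma_i\hat P_i)^+\|\le Cr^{-2}$. Since $(\hat P_i\hat\Sigma_i\hat P_i)^+\hat\Sigma_i=\hat P_i$, the third relation gives the bound for $\hat\eta_{ij}$. A union bound over $i$ completes the proof. $\square$

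*Steps 2 and 3.* By Lemma 2 and Hoeffding's inequality on $\mathcal D_0$, all the matrices $\hat V_e$ and $\hat D_e$ are within $Cr$ of $V_e$ and $D_e$, with probability tending to one. Let $\mathcal E$ be the event on which these bounds and those of Lemma 2 hold. We work on $\mathcal E$, and write $\hat\lambda_e$ for the eigenvalue in step 2.

For $e<d$, Theorem 1 gives $r^{1/2}D_e\preceq V_e$ for small $r$, so $\hat\lambda_e\le Cr$. Testing with $\omega^{\mathcal S}$ gives $\hat\lambda_d\ge c_0r^{1/2}-Cr$, where $c_0=D_d(\omega^{\mathcal S})>0$. Thus $\hat d=d$.

Since $0\preceq\hat D_d\preceq I$ and $\hat V_d\succeq0$, we have $0<\hat\lambda_d\le r^{1/2}$. The eigenvector equation then gives

$$\|\hat V_d\hat\omega\|\le2r^{1/2},\qquad\hat D_d(\hat\omega)\ge c_0-Cr^{1/2}.$$

Hence $\hat\omega$ is within $Cr^{1/2}$ of the compact set

$$\{\omega\in\ker V_d:\|\omega\|\le1,\ D_d(\omega)\ge c_0/2\}.$$

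For each $\omega$ in this set, the form $v\mapsto D_{d+1}(v\wedge\omega)$ has kernel $\mathcal S$. By compactness, its positive eigenvalues are uniformly bounded below. The Davis–Kahan inequality gives $\delta_0\le Cr^{1/2}$, where $\delta_t=\|P_{\hat{\mathcal S}_t}-P_{\mathcal S}\|$.

*Step 4.* For a $p\times d$ matrix $A$ with orthonormal columns, put

$$g_{j,A}(u)=g_j(B^TAu),\qquad F_{j,A,\Delta}(z)=z^T\Delta\nabla g_{j,A}(A^Tz).$$

**Lemma 3.** *There is a $c_1>0$ with the following property. Suppose $\|AA^T-P_{\mathcal S}\|\le c_1$, $A^T\Delta=0$, and $\|\Delta\|_F=1$. Then, for some $j$ and every Borel function $\phi$,*

$$P\{\lambda_{\min}(B^TP_ZB)\ge c_1,\ |F_{j,A,\Delta}(Z)-\phi(A^TZ)|\ge c_1\}\ge c_1.$$

*Proof.* Otherwise, take counterexamples $(A_\nu,\Delta_\nu)$ for $c_1=1/\nu$, and pass to a subsequence converging to $(A,\Delta)$. Then $A$ is a basis of $\mathcal S$, and $\Delta\ne0$ has columns in $\mathcal S^\perp$. By (2.2) and (C1), there are a $j$ and a spanning point $z_0$ such that $\Delta\nabla g_{j,A}(A^Tz_0)\ne0$. Thus $F_{j,A,\Delta}$ is nonconstant on every neighborhood of $z_0$ in its section.

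For large $\nu$, the maps $z\mapsto(u,t)=(A_\nu^Tz,C^Tz)$, with a suitable fixed $C$, are charts near $z_0$. Their inverses converge in $C^1$ on a fixed box. We may choose the box so that $\lambda_{\min}(B^TP_zB)$ and the density of $Z$ in these coordinates are uniformly bounded below.

By continuity, there are fixed balls $O_0,O_1,O_2$ and a $c>0$ with the following property. For $u\in O_0$, the values of $F_{j,A_\nu,\Delta_\nu}$ at any $t\in O_1$ and any $t\in O_2$ differ by at least $2c$. For each such $u$, the number $\phi(u)$ is therefore at distance at least $c$ from all the values on one of these two balls. Integrating over $u$ gives a positive lower bound that depends on neither $\nu$ nor $\phi$. This is a contradiction. $\square$

Fix $t\ge1$. Suppose that $\mathcal E$ holds and $\delta=\delta_{t-1}\le r^{1/3}$, and let $A$ be the basis used in step 4. Write $B(A^TB)^{-1}=A+\Delta_*$. Then $A^T\Delta_*=0$, $\|\Delta_*\|\le C\delta$, and

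$$f_j(x)=g_{j,A}(A^Tx+\Delta_*^Tx).$$

By Lemma 2, $A^T\hat\eta_{ij}=(A^T\hat P_iA)\nabla g_{j,A}(A^TX_i)+O(r+\delta)$. For every retained $i$, it follows that

$$\hat\gamma_{ij}=\nabla g_{j,A}(A^TX_i)+O(r^{1/12}).\tag{A.2}$$

Let $\phi_j^*$ be the piecewise Taylor approximation of $g_{j,A}$ on the grid. Then

$$\psi_j(Y_i)=\phi_j^*(A^TX_i)+X_i^T\Delta_*\hat\gamma_{ij}+\rho_{ij}+\varepsilon_{ij},\qquad|\rho_{ij}|\le C(h^s+r^{1/12}\delta),\tag{A.3}$$

where $\varepsilon_{ij}=\psi_j(Y_i)-f_j(X_i)$.

Let $L$ be the linear map $\Delta\mapsto(X_i^T\Delta\hat\gamma_{ij})_{i,j}$ on $\{\Delta:A^T\Delta=0\}$, with $i$ ranging over the retained observations. Let $\Pi$ be the projection onto the orthogonal complement of the piecewise polynomial regressors. Define

$$\mathcal G_t=\{L^T\Pi L\succeq(c_1^3/8)n_tI\}.$$

To bound the probability that $\mathcal G_t$ fails, condition on the earlier subsamples, which determine $A$. Consider the sets

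$$\{\lambda_{\min}(B^TP_ZB)\ge c_1,\ |F_{j,A,\Delta}(Z)-\phi(A^TX)|\ge c_1\},$$

indexed by $j$, $\Delta$, and piecewise polynomials $\phi$. Since $X$ is bounded, the functions inside the absolute value lie in a linear space of dimension $O(h^{-d})$. The sets thus have VC dimension $O(h^{-d})$. The expected uniform deviation between their empirical and true probabilities on $\mathcal D_t$ is at most $C(h^{-d}/n_t)^{1/2}$ (Vershynin (2018, Theorem 8.3.23)).

Conditionally on $N$, $\phi(A^TX)$ is a function of $A^TZ$, so Lemma 3 applies. Hence, except with probability $C(h^{-d}/n_t)^{1/2}$, each unit $\Delta$ has an index $j$ such that, for every $\phi$, the corresponding set contains at least $c_1n_t/2$ observations. For small $r$, all these observations are retained. By (A.2), they satisfy $|X_i^T\Delta\hat\gamma_{ij}-\phi(A^TX_i)|\ge c_1/2$. Thus $\mathcal G_t$ holds.

These exceptional probabilities sum over $t$ to $O\{T^2n^{(d/(2s)-1)/2}\}$, which tends to zero because $s>d/2$.

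On $\mathcal G_t$, (A.3) gives

$$\hat\Delta-\Delta_*=(L^T\Pi L)^{-1}L^T\Pi(\rho+\varepsilon).$$

Let $\xi_t=\|(L^T\Pi L)^{-1}L^T\Pi\varepsilon\|$ on $\mathcal G_t$, and let $\xi_t=0$ otherwise. Given the earlier subsamples and the predictors in $\mathcal D_t$, the matrices $L$ and $\Pi$ are fixed. The vector $\varepsilon$ is then centered, with covariance at most $HI$. Therefore, $E\xi_t^2\le C/n_t$.

Both $A+\hat\Delta$ and $A+\Delta_*$ have all singular values at least one, and the latter spans $\mathcal S$. Since $h^s=n^{-1/2}$, we conclude that, for small $r_0$,

$$\delta_t\le\delta_{t-1}/4+C(n^{-1/2}+\xi_t).\tag{A.4}$$

With probability tending to one, $\max_t\xi_t\le n^{-1/4}$. Also, $r^{1/3}\ge n^{-1/18}$ and $\delta_0\le r^{1/3}$. By induction, with probability tending to one, $\delta_t\le r^{1/3}$ and (A.4) hold for every $t$. Consequently,

$$\delta_T\le4^{-T}+C\sum_{t=1}^T4^{-(T-t)}(n^{-1/2}+\xi_t).$$

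We have $4^{-T}\le1/n$ and $E\xi_t\le C(T-t+1)n^{-1/2}$. The right side thus has expectation $O(n^{-1/2})$, and Markov's inequality completes the proof. $\square$
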